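# Stationary Distributions as Posteriors in Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma and Roy extend a first-order probabilistic language with a construct **stat**, which returns the stationary distribution of a Markov chain, and show that it can replace **norm** and **score**. We study the converse: can a stationary distribution be written as a posterior?

We give one algorithm that simulates an unknown chain and returns an exactly weighted sample from its stationary distribution, with a nonnegative weight. It works for every ergodic stationary distribution on every state space, provided the initial distribution has finite $\chi^2$-divergence from it. It uses no densities, couplings, regeneration times or convergence rates. For discrete observations it is a macro that replaces one **stat** by one **norm**. For continuous observations it produces its sample digit by digit, and we prove that this is necessary.

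For computable chains that converge in total variation, the condition on the initial distribution can be dropped. Their stationary distributions are exactly the posteriors of computable programs.

## 1 Introduction

A probabilistic program can describe a distribution implicitly in two ways. It can draw a sample, score it and normalize, or it can name a Markov kernel and ask for its stationary distribution. Markov chain Monte Carlo turns descriptions of the first kind into descriptions of the second. Sharma and Roy [18] formalize this as a compiler from **norm** and **score** to **stat**, working in the language of Staton et al. [19] and using Felleisen's notion of eliminability [3].

There are reasons to expect **stat** to be strictly stronger. A posterior is a normalized sum of nonnegative contributions from finite runs, so evidence for an outcome is never withdrawn. A stationary distribution is a limit, and a chain can appear to have converged for an arbitrarily long time before it moves elsewhere. For a chain with a known recurrent state, Kac's formula connects the two descriptions: the stationary distribution is the normalized occupation measure of one excursion. On a general state space there may be no such state, and no recognizable regeneration of any kind.

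We show that regeneration is unnecessary. There is a constant $Z$ such that, simultaneously for all basic events $A$, the number $Z\pi(A)$ is a supremum of quantities that can be simulated in finite time. We never learn $Z$, and **norm** cancels it.

### 1.1 Contributions

In Section 5 we prove a variational form of Kac's formula and turn it into a universal weighted sampler (Theorem 5.1). This gives a macro for **stat**, and also an unbiased estimator of every integrable stationary expectation.

In Section 6 we show that computable Markov chains and computable posteriors define the same distributions, and we characterize that class (Theorem 6.1).

In Section 7 we show that two restrictions in Theorem 5.1 are needed. An initial density in $L^p$ suffices for any fixed $p>1$, but finite relative entropy does not. Moreover, a sampler for continuous observations cannot always halt, even on uniformly ergodic chains with known constants.

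## 2 Related Work

Asmussen, Glynn and Thorisson [1] and Lovász and Winkler [12] sample exactly from an unknown finite chain with a known number of states. By [1], unweighted exact sampling is impossible for the class of all countable chains. Our theorem shows that allowing weights removes this obstruction, even on general state spaces.

The closest earlier source of weighted samples is regenerative simulation, which rests on Kac's formula [8] and on splitting [16]. Implementations need a usable minorization [14], or an artificial atom built from the target density [2]. Lee, Doucet and Łatuszyński [10] handle intractable kernels, given an atom that is reached from every state with a known minimum probability. We assume none of this structure, and our chains need not be Harris recurrent.

Glynn and Rhee [5] give unbiased estimators of stationary expectations for contracting chains and for split Harris chains. Jacob, O'Leary and Atchadé [6] use coupled kernels. These methods produce signed measures, so they cannot be passed to **score**. Jacob and Thiery [7] show that such signs cannot in general be removed afterwards.

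Noncomputable invariant measures were constructed by Galatolo, Hoyrup and Rojas [4]. Theorem 6.1 determines exactly which measures occur under convergence in total variation. Its direction from posteriors to chains is the one studied in [18]; our proof of that direction uses holding times, as in Malefaki and Iliopoulos [13].

We borrow three further ideas. The counting step in Lemma 5.4 is a standard mass transport argument. Lemma 5.5 extends Levin's realization of lower semicomputable measures by machines [11] to lower bounds that are available only as unknown coins. Its proof uses the Bernoulli factories of Keane and O'Brien [9].

## 3 Preliminaries

Let $\mathcal C=\{0,1\}^{\mathbb N}$, and let $[u]$ be the set of sequences extending the finite string $u$. Every standard Borel space embeds measurably in $\mathcal C$. We identify $n\in\mathbb N$ with $1^n0^\infty$. We write $\mathbb E[W;A]$ for $\mathbb E[W\mathbf 1_A]$.

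A random pair $(W,Y)$ with $W\ge0$ *represents* a probability measure $\nu$ if, for some $Z\in(0,\infty)$,
$$\mathbb E[W;\,Y\in A]=Z\,\nu(A)\qquad\text{for all measurable }A.$$

### 3.1 Markov chains and observations

A *chain* is an initial distribution $\mu$ and a probability kernel $P$ on an arbitrary measurable space $X$. An invariant probability measure $\pi$ is *ergodic* if the chain started from $\pi$ is an ergodic stationary process.

We call the chain *convergent* if it has a unique invariant probability measure $\pi$ and $\|\mu P^n-\pi\|_{\rm tv}\to0$. This is Assumption 1 of [18]. A unique invariant probability measure is ergodic.

An *observation* is a measurable map $f:X\to\mathcal C$. It is *discrete* if its values lie in $\mathbb N$. We write $f_*\pi$ for the law of $f$ under $\pi$.

Let $\Omega=\mathcal C^{\mathbb N}$, with shift $\theta$. Throughout, $M$ and $\Pi$ are the laws of the observed process $(f(X_n))_{n\ge0}$ when $X_0\sim\mu$ and $X_0\sim\pi$, respectively. A subset of $\Omega$ is clopen when it depends on finitely many digits. For clopen $B$, put
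$$N^n_B(\omega)=\#\{0\le j<n:\theta^j\omega\in B\}.$$
If $\pi$ is ergodic, Birkhoff's theorem shows that, $\Pi$-almost surely,
$$N_B^n/n\to\Pi(B)\quad\text{for every clopen }B.\tag{1}$$

### 3.2 Bernoulli factories

A *$p$-coin* is a source of independent Bernoulli($p$) bits. The following lemma is a known form of the Keane–O'Brien theorem [9, 15, 17]. Appendix A gives a short proof of the effective version that we need.

**Lemma 3.1.** *Given a computable function $h:[0,1]^m\to(0,1)$ and coins with unknown biases $p\in[0,1]^m$, one can flip an $h(p)$-coin in almost surely finite time. The algorithm is uniform in $h$.*

## 4 Language and Access Model

We use the language of [18]. It has **sample**, **return**, **let**, countable **case** expressions, and constants for measurable functions.

The term $\mathbf{score}(a)$ multiplies the weight of a run by $|a|$. The term $\mathbf{norm}(v)$ normalizes the measure denoted by $v$, and signals an error if its mass is $0$ or $\infty$. Thus a pair $(W,Y)$ represents $\nu$ exactly when scoring by $W$, returning $Y$ and normalizing yields $\nu$.

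In $\mathbf{stat}(t_0,\lambda x.t_1)$, the subterms denote $\mu$ and $P$. The term returns the limiting distribution of the chain, or signals an error if there is none. We write $f\circ\mathbf{stat}(t_0,\lambda x.t_1)$ for the term that applies $f$ to a successful result.

A *black-box sampler* is a randomized procedure that may do three things with a chain:

- call $t_0$ to obtain a state;
- call $t_1$ on a state it has already obtained;
- read the observation of a state it has obtained.

It has no other information about $X$, $\mu$, $P$ or $f$. Almost surely, it outputs a weight $W$ after finitely many calls, and then writes the digits of a point $Y\in\mathcal C$, each after finitely many calls. It is *halting* if the total number of calls is almost surely finite. It is *correct* on an input if $(W,Y)$ represents $f_*\pi$.

## 5 Eliminability of Stationary Terms

Fix an integer $r\ge1$ and put $p=r/(r-1)$, with $p=\infty$ when $r=1$. We call an input *admissible* if $\pi$ is an ergodic invariant probability measure, $\mu\ll\pi$, and
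$$K:=\|d\mu/d\pi\|_{L^p(\pi)}<\infty .$$
For $r=2$ this says that the $\chi^2$-divergence is finite. No bound on $K$ is given to the sampler.

**Theorem 5.1 (Universal weighted sampling).** *There is a computable black-box sampler, depending only on $r$, that is correct on every admissible input. It runs only independent trajectories from $\mu$. Its weight is a nonnegative integer with $1\le\mathbb EW\le K^r$. It is halting whenever $f$ is discrete.*

The theorem covers periodic chains, nonreversible chains and deterministic dynamical systems. It has two consequences.

**Corollary 5.2 (A macro for stat).** *For discrete $f$, there is a term $\Psi[t_0,\lambda x.t_1,f]$, built from its arguments by a fixed template with one* **norm** *and no* **stat**, *such that*
$$[\![\Psi[t_0,\lambda x.t_1,f]]\!]_\gamma=[\![f\circ\mathbf{stat}(t_0,\lambda x.t_1)]\!]_\gamma$$
*in every environment $\gamma$ in which the* **stat** *term returns a distribution $\pi$ that makes the input admissible.*

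**Corollary 5.3 (Unbiased estimation).** *There is one algorithm that, for every admissible chain and every $\varphi\in L^1(\pi)$, evaluates $\varphi$ at almost surely finitely many simulated states and returns an integrable random variable with mean $\int\varphi\,d\pi$.*

We prove Corollary 5.2 in Section 5.3 and Corollary 5.3 in Appendix B.

The theorem rests on two lemmas. The first expresses a multiple of the stationary law as a supremum. A *test* is a tuple $k=(B,n,a,b)$, where $B\subseteq\Omega$ is clopen and $n,b\ge1$ and $a\ge0$ are integers. For clopen $A$, define
$$c_k=a/b,\qquad E_k(A)=B\cap\{N^n_B\le b\}\cap\{N_A^n\ge a\}.$$
The set $E_k(A)$ is clopen. We number the tests computably by $k=1,2,\dots$.

**Lemma 5.4 (Variational Kac formula).** *Let $M$ and $\Pi$ be probability measures on $\Omega$. Suppose that $\Pi$ is shift invariant and that (1) holds $M$-almost surely. Let $\psi:[0,1]\to[0,\infty)$ be continuous. Suppose that there is a finite constant $Z$ with*
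$$\psi(M(B))\le Z\,\Pi(B)\quad\text{for all clopen }B,\tag{2}$$
*and take the least such $Z$. Then, for every clopen $A$,*
$$Z\,\Pi(A)=\sup_k\;c_k\,\psi\big(M(E_k(A))\big).$$

For example, take a fully observed countable chain started at a positive recurrent state $x$, and let $\psi(s)=s$. Then $Z=1/\pi(x)$, which is the mean return time in Kac's formula.

The second lemma turns such suprema into samples. We write $\varnothing$ for the empty string.

**Lemma 5.5 (Sampling from suprema).** *Let $c_{u,k}\ge0$ be a computable family of rationals, indexed by binary strings $u$ and integers $k\ge1$. There is an algorithm, uniform in this family, with the following property. Suppose it is given coins with unknown biases $p_{u,k}$, and that the numbers $F_u=\sup_kc_{u,k}p_{u,k}$ satisfy*
$$F_\varnothing<\infty,\qquad F_u=F_{u0}+F_{u1}\quad\text{for all }u.$$
*Then, almost surely, it outputs an integer $W\ge0$ followed by the digits of some $Y\in\mathcal C$, and $\mathbb E[W;\,Y\in[u]]=F_u$ for all $u$.*

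*Proof of Theorem 5.1.* Since $\mu\ll\pi$, we have $M\ll\Pi$, so (1) holds $M$-almost surely. By Hölder's inequality,
$$M(B)=\mathbb E_\pi\Big[\frac{d\mu}{d\pi}(X_0);\ (f(X_n))_n\in B\Big]\le K\,\Pi(B)^{1/r}.$$
Hence Lemma 5.4 applies with $\psi(s)=s^r$ and $Z\le K^r$. Taking $B=\Omega$ gives $Z\ge1$.

Put $A_u=\{\omega:\omega_0\in[u]\}$, $c_{u,k}=c_k$ and $p_{u,k}=M(E_k(A_u))^r$. To flip a $p_{u,k}$-coin, run $r$ fresh trajectories and check whether all of them lie in $E_k(A_u)$. This takes finitely many calls.

By Lemma 5.4, $F_u=Z\,f_*\pi([u])$. Lemma 5.5 therefore produces a pair with $\mathbb E[W;Y\in\cdot\,]=Zf_*\pi$ on cylinders, and hence on all Borel sets.

If $f$ is discrete, then $Y\in\mathbb N$ almost surely on $\{W>0\}$. The sampler can stop at the first digit $0$, or immediately if $W=0$. ∎

### 5.1 The variational formula

*Proof of Lemma 5.4.* Fix a test $k=(B,n,a,b)$ and write $E=E_k(A)$.

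We first claim that $N_E^n\le b$ everywhere. If $N^n_E(\omega)>0$, let $i<n$ be the first index with $\theta^i\omega\in E$. Every index counted by $N^n_E(\omega)$ lies in $[i,i+n)$ and is a visit to $B$. There are at most $b$ such visits, because $\theta^i\omega\in E$. This proves the claim.

By shift invariance,
$$
\begin{aligned}
a\,\Pi(E)&\le\sum_{j<n}\Pi(E\cap\theta^{-j}A)
=\sum_{j<n}\Pi\big(\theta^{-(n-1-j)}E\cap\theta^{-(n-1)}A\big)\\
&=\int_{\theta^{-(n-1)}A}N^n_E\,d\Pi\;\le\; b\,\Pi(A).
\end{aligned}
$$
Applying (2) to $E$ gives $c_k\psi(M(E))\le Z(a/b)\Pi(E)\le Z\Pi(A)$.

For the reverse inequality we may assume that $Z\Pi(A)>0$. Fix a clopen $B$ with $\Pi(B)>0$ and a number $0<\varepsilon<\Pi(A)$. Consider the tests $k_n=(B,n,a_n,b_n)$, where
$$a_n=\lfloor n(\Pi(A)-\varepsilon)\rfloor,\qquad b_n=\lceil n(\Pi(B)+\varepsilon)\rceil.$$
Since (1) holds $M$-almost surely, $M(E_{k_n}(A))\to M(B)$. The supremum is therefore at least
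$$\frac{\Pi(A)-\varepsilon}{\Pi(B)+\varepsilon}\,\psi(M(B)).$$
Let $\varepsilon\to0$ and take the supremum over $B$. By the minimality of $Z$, the result is $Z\Pi(A)$. ∎

### 5.2 From suprema to samples

The algorithm lets weight enter at the root of the binary tree and flow downwards. In round $t$, each node draws weight from its parent at a rate proportional to its current deficit, divided by $4t$. This rate is small enough that no node is overfilled. Since $\sum_t1/t$ diverges, no deficit persists.

*Proof of Lemma 5.5.*

*Step 1: removing zeros.* Put
$$q_u=\sum_{k\ge1}2^{-k}\min(1,c_{u,k})\,p_{u,k}.$$
We can flip a $q_u$-coin by first choosing $k$ at random. We have $q_u\le F_u$, and $q_u=0$ only if $F_u=0$. For $t\ge1$, define
$$G_u(t)=\max\Big\{1,\ \min\Big\{t,\ \max_{k\le t}\frac{c_{u,k}p_{u,k}}{q_u+1/t}\Big\}\Big\}.$$
If $q_u>0$, then $G_u(t)$ increases to $F_u/q_u$. So in all cases
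$$q_uG_u(t)\uparrow F_u.\tag{3}$$

*Step 2: the rates.* In this step we treat all the $p_{u,k}$ and $q_u$ as independent variables in $[0,1]$. It remains true that $G_u(t)$ is nondecreasing in $t$ and lies in $[1,t]$.

Let $u^-$ be the parent of $u$. Set $h_u(0)=0$, and define recursively
$$
\begin{aligned}
m_u(t)&=q_uh_u(t),&
R_u(t)&=m_u(t)-m_{u0}(t)-m_{u1}(t),\\
\beta_u(t)&=\frac{G_u(t)-h_u(t-1)}{4t},&
h_u(t)&=h_u(t-1)+R_{u^-}(t-1)\,\beta_u(t).
\end{aligned}
$$
At the root we use the convention $R_{\varnothing^-}\equiv1$. Each of these quantities is a computable function of finitely many variables. The definitions give
$$R_u(t)=R_u(t-1)\big(1-q_{u0}\beta_{u0}(t)-q_{u1}\beta_{u1}(t)\big)+R_{u^-}(t-1)\,q_u\beta_u(t).\tag{4}$$

We claim that, for all $t\ge1$ and all values of the variables,
$$0<\beta_u(t)\le\tfrac14,\qquad 0\le h_u(t)<G_u(t),\qquad 0\le R_u(t)\le t.$$
We argue by induction on $t$. We know that $0\le h_u(t-1)<G_u(t)\le t$, which gives the first bound. Since $0\le R_{u^-}(t-1)\le t$, the update moves $h_u$ at most a quarter of the way to $G_u(t)$, which gives the second. Finally, (4) gives $R_u(t)\ge0$, and $R_u(t)\le h_u(t)\le t$.

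By Lemma 3.1, we can therefore flip coins with biases $\beta_u(t)$ and $2\beta_u(t)$.

*Step 3: the algorithm.* Draw $T\ge1$ with $\Pr(T=t)=2^{-t}$, and flip a coin with bias $q_\varnothing\beta_\varnothing(T)$. On tails, output $W=0$ and $Y=0^\infty$. On heads, output $W=2^T$ and start with the empty string.

In each round $t=T+1,T+2,\dots$, with current string $u$, choose $i\in\{0,1\}$ uniformly and append it with probability $2q_{ui}\beta_{ui}(t)$. All flips are fresh, and each round ends almost surely.

The quantities $\mathbb E[W;\ T\le t,\text{ the string after round }t\text{ is }u]$ vanish at $t=0$ and satisfy (4). They therefore equal $R_u(t)$. The weight that enters $u$ in round $t$ is $R_{u^-}(t-1)q_u\beta_u(t)=m_u(t)-m_u(t-1)$. Hence
$$m_u:=\lim_t m_u(t)=\mathbb E[W;\text{ the string eventually extends }u].$$

*Step 4: convergence.* By (3) and the bound $h_u(t)<G_u(t)$, we have $m_u\le F_u$. Suppose that $m_u<F_u$ for some $u$, and take a shortest such $u$.

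Then $R_{u^-}(t)$ has a positive limit. At the root this holds by convention. Otherwise $v=u^-$ satisfies $m_v=F_v=F_{v0}+F_{v1}$, so the limit is at least $F_u-m_u$. Now
$$m_u(t)-m_u(t-1)=R_{u^-}(t-1)\,\frac{q_uG_u(t)-m_u(t-1)}{4t}.$$
For large $t$, the right side is at least a positive constant times $1/t$. This contradicts $m_u\le F_u<\infty$.

Thus $m_u=F_u$ for all $u$. For each $n$, we get $\sum_{|u|=n}m_u=F_\varnothing=\mathbb EW$. So, almost surely on $\{W>0\}$, the string reaches every length. Its limit $Y$ satisfies $\mathbb E[W;Y\in[u]]=F_u$. ∎

### 5.3 The macro

The language has no unbounded loops, so we draw a budget first and compensate for it in the score.

*Proof of Corollary 5.2.* Regard the halting sampler of Theorem 5.1 as a measurable function of a uniform seed $U$ and an array $(f(x_{ij}))_{i,j\ge1}$, whose rows are independent observed trajectories. Let $L\ge1$ be the least integer such that it halts having read only entries with $i,j\le L$.

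The event $\{L=n\}$, and the output on this event, depend only on $U$ and the $n\times n$ corner of the array. So there are measurable functions $w_n,y_n$ of these data such that $w_n=2^nW\mathbf 1_{L=n}$, and $y_n=Y$ on $\{L=n\}$.

Let $\mathrm{Paths}_n$ be the sequence of $n^2$ **let** bindings that generates this corner from $t_0$ and $t_1$. Let $\mathrm{Geom}$ give mass $2^{-n}$ to $n\ge1$. Define $\Psi$ to be

```
norm( let N = sample(Geom) in
      let U = sample(Unif) in
      case N of { (n,_) =>
          let xs = Paths_n(t0, λx.t1) in
          let _  = score(w_n(U, f(xs))) in
          return(y_n(U, f(xs))) } )
```

where $f$ is applied entrywise. The body denotes the measure
$$\sum_n2^{-n}\,\mathbb E[2^nW;\ L=n,\ Y\in\cdot\,]=Zf_*\pi.$$
Since $0<Z<\infty$, normalization returns $f_*\pi$. ∎

The macro depends on $t_0$ and $t_1$ only through their denotations. It can therefore be applied to nested terms, from the inside out, whenever each of them satisfies the hypotheses. Nothing needs to be uniform in the environment.

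## 6 Exact Compilation of Computable Chains

We now let the compiler read the source code of the chain. This removes the $L^p$ condition, and it gives a single **norm** term at continuous types as well.

A random element of $\mathcal C$ or $\mathbb R^d$, or a tuple or sequence of such elements, is *computable* if a machine with fair coins almost surely produces it to every requested accuracy. A computable pair $(W,Y)$ is a function of one uniform seed $U$. It corresponds to the term
$$\mathbf{norm}\big(\mathbf{let}\ U=\mathbf{sample}(\mathrm{Unif})\ \mathbf{in}\ \mathbf{let}\ \_=\mathbf{score}(W(U))\ \mathbf{in}\ \mathbf{return}(Y(U))\big),$$
in which $W$ and $Y$ are computable almost everywhere.

A family of reals is *lower semicomputable* if its members are the suprema of uniformly computable sequences of rationals.

**Theorem 6.1 (Computable chains and posteriors).** *For a probability measure $\nu$ on $\mathcal C$, the following are equivalent.*

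1. *$\nu=f_*\pi$ for a convergent chain whose observed process is computable.*
2. *$\nu$ is represented by a computable pair $(W,Y)$.*
3. *For some $Z\in(0,\infty)$, the family $(Z\nu([u]))_u$ is lower semicomputable.*

*Moreover, a single compiler from 1 to 2 is correct whenever the part of $\mu$ that is singular to $\pi$ has mass less than $1/2$. Every convergent chain satisfies this condition after finitely many initial steps are discarded. No compiler is correct on all convergent chains.*

The equivalence of 1 and 2, and the compiler, also hold for observations in $\mathbb R^d$. Appendix C gives the reduction.

*Proof.* *1 ⇒ 3.* The set of paths satisfying (1) is shift invariant and has $\Pi$-measure one. Its $M$-measure is therefore at least $1-\|\mu P^n-\pi\|_{\rm tv}$ for every $n$. So (1) holds $M$-almost surely.

The singular part of $\mu P^n$ has mass at most $\|\mu P^n-\pi\|_{\rm tv}$. After discarding finitely many steps, we may assume that the singular part of $\mu$ has mass $\sigma<1/2$. Then $M=M'+M''$, where $M'\ll\Pi$ and $M''(\Omega)=\sigma$.

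If $M(B)>1/2$, then $M'(B)>1/2-\sigma$. By absolute continuity, this forces $\Pi(B)\ge\delta$ for some $\delta>0$ that does not depend on $B$. Lemma 5.4 thus applies with $\psi(s)=\max(s-\frac12,0)$ and $\frac12\le Z\le\frac1{2\delta}$. It gives
$$Z\nu([u])=\sup_k\;c_k\max\big(M(E_k(A_u))-\tfrac12,\,0\big).$$
The $M$-measure of a clopen set can be approximated from below by enumerating the finite coin sequences that force the observed process into it. Hence the right side is lower semicomputable, uniformly in $u$ and in the program.

*3 ⇒ 2.* Apply Lemma 5.5 with every $p_{u,k}=1$, taking the $c_{u,k}$ to be nonnegative rational approximations from below. Together with the previous step, this defines the compiler.

*2 ⇒ 1.* Replace $W$ by $\lfloor W+V\rfloor$, where $V$ is an independent uniform variable on $[0,1]$. Then condition on $W>0$ by rejection. The pair is still computable and still represents $\nu$. Let $\mu$ be its law, and let $I$ be the set of positive integers to which $W$ gives positive probability.

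Define a chain on $I\times\mathcal C$, started from $\mu$, as follows. From $(w,y)$, move to a fresh draw from $\mu$ with probability $1/w$, and otherwise stay. The measure $\pi=w\,\mu(dw,dy)/\mathbb EW$ is invariant, and its second marginal is $\nu$.

The first coordinate is an irreducible aperiodic chain on $I$ with an invariant probability measure, so it converges in total variation. At every time, the conditional law of $y$ given $w$ is the same as under $\mu$. Hence $\mu P^n\to\pi$ in total variation. From any state a fresh draw eventually occurs, so the same limit holds from every state, and $\pi$ is the unique invariant probability measure. The observed process for $f(w,y)=y$ is computable.

*No compiler handles every start.* Given a Turing machine $e$, define a fully observed chain on $\mathbb N$, started at $0$.

- From $0$, draw $t\ge1$ with probability $2^{-t}$. Move to $t$ if $e$ halts at exactly step $t$, and otherwise stay.
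- From $t\ge1$, stay if $e$ halts at exactly step $t$, and otherwise move to $0$.

This chain is computable and convergent. Its limit is $\delta_t$ if $e$ halts at step $t$, and $\delta_0$ if $e$ never halts. A correctly compiled pair therefore has $\Pr(W>0,\ Y\in[0])>0$ exactly when $e$ never halts. That condition is semidecidable, which is a contradiction. ∎

**Remark 6.2.** Heavy-tailed weights cannot be avoided. Let $\alpha>0$ be lower semicomputable but not computable, and let $\nu=(\delta_0+\alpha\delta_1)/(1+\alpha)$. This measure satisfies condition 3. It is therefore the observed limit of a computable chain, and the construction above gives that chain a bounded density $d\mu/d\pi$. If a computable pair representing $\nu$ had $\mathbb EW^{1+\varepsilon}<\infty$ for some $\varepsilon>0$, then $\mathbb E[W;W>n]=O(n^{-\varepsilon})$. Truncating the weight would compute $\nu$, and hence $\alpha$. So neither Theorem 5.1 nor Theorem 6.1 can guarantee a moment of order greater than one.

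## 7 Limits of Black-Box Elimination

In this section, samplers need only be measurable, and they may read all the digits of an observation at once. Every chain that we construct satisfies $P(x,\cdot)\ge\frac12\pi$ for all $x$, and hence
$$\sup_x\|P^n(x,\cdot)-\pi\|_{\rm tv}\le2^{-n}.$$

### 7.1 The initial distribution

**Proposition 7.1.** *No black-box sampler is correct on all fully observed chains on $\mathbb N$ with $P(x,\cdot)=\frac12\delta_x+\frac12\pi$ and finite relative entropy $\mathrm{KL}(\mu\|\pi)$.*

*Proof.* Suppose that such a sampler exists. On the input $\mu=\pi=\delta_j$, every call returns $j$. So there are $n_j\ge1$ and $c_j>0$ such that the runs which output $W$ and write $1^j0$ within $n_j$ calls contribute $c_j$ to $\mathbb EW$.

For each $j\ge1$, choose $0<\varepsilon_j\le4^{-j}$ so small that $c_j\varepsilon_j^{n_j}\exp(\varepsilon_j^{-1/2})\ge j$. Put
$$\mu(j)=\varepsilon_j,\qquad\pi(j)=\exp(-\varepsilon_j^{-1/2}),$$
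and place the remaining mass of each measure at $0$. Then
$$\mathrm{KL}(\mu\|\pi)\le\log(1/\pi(0))+\sum_j\varepsilon_j^{1/2}<\infty.$$

On this input, as long as all earlier calls have returned $j$, the next call returns $j$ with probability at least $\varepsilon_j$. Hence $Z\pi(j)\ge c_j\varepsilon_j^{n_j}$. This gives $Z\ge j$ for every $j$, a contradiction. ∎

### 7.2 Continuous observations

**Theorem 7.2.** *No halting black-box sampler is correct on all inputs with $\mu\le2\pi$ and $P(x,\cdot)\ge\frac12\pi$.*

We add rare atoms to the observation, one at a time. Each atom is slightly more likely early in a trajectory than at stationarity. The sampler can compensate only by increasing its total weight by a fixed amount.

*Proof.* Suppose that such a sampler exists. Let $\kappa$ be the fair-coin measure on $\mathcal C$.

*The inputs.* Take a finite or infinite list of pairs $(\eta_j,a_j)$, with $0<\eta_j\le2^{-j}$ and distinct $a_j\in\mathcal C$. Let $\rho$ be the law of a vector $\xi$ of independent Bernoulli($\eta_j$) bits. A state is a pair $(\xi,y)$, and its observation is $y$.

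Given $\xi$, the value $y$ is *emitted* as follows. Go through the indices $j$ with $\xi_j=1$ in order, and at each one stop and emit $a_j$ with probability $\eta_j$. If no such stop occurs, emit a draw from $\kappa$, which we call *plain*.

A transition keeps $\xi$ with probability $1/2$, and otherwise *refreshes* it from $\rho$. It then emits a new $y$. The initial state has
$$\xi\sim\frac{1+\mathbf 1_{\xi\ne0}}{N}\,\rho,\qquad N=1+\rho(\xi\neq0),$$
followed by an emission. Under $\pi$ we have $\xi\sim\rho$, followed by an emission. Both inequalities in the theorem hold.

For a list of length $k$, let $Z_k$ be the sampler's expected weight, and let $s_k\in(0,1]$ be the stationary probability of a plain emission.

A *run* records the sampler's randomness, the states, and which transitions were refreshes. Its calls split into *clusters*. A cluster begins with a call to $t_0$ or with a refresh, and contains the calls that descend from it without another refresh. The vector $\xi$ is constant on each cluster. Let $H_n$ be the event that there are at most $n$ calls.

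*Step 1: the output is an observation.* Fix a finite list. We claim that, almost surely on $\{W>0\}$, the output $Y$ is either some $a_j$ or the observation of some call.

Otherwise there is a cylinder $J\neq\mathcal C$, containing no $a_j$, such that with positive probability $W>0$, $Y\in J$, and no observation lies in $J$. Replace $\kappa$ by $\kappa$ conditioned on the complement of $J$. The event keeps positive probability, although now $f_*\pi(J)=0$. This contradicts correctness.

Let $S$ be the event that $Y$ is a plain observation. Plain observations are almost surely distinct, so on $S$ there is a unique *selected* call. By correctness,
$$\mathbb E[W;S]=Z_ks_k.$$
Let $D\subseteq S$ be the event that the selected call lies in a cluster that begins with a call to $t_0$ and has $\xi=0$.

For the empty list, $\xi=0$ holds trivially, and the refreshes are independent of everything the sampler sees. So $\mathbb E[W;D]>0$ for that list. Call this value $c$.

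*Step 2: lower bounds persist.* Append finitely or infinitely many pairs to a finite list, with the new $\eta_j$ summing to at most $\delta<1/2$. The normalizer $N$ grows by a factor of at most $1+\delta$.

Extend an old run in $H_n$ by setting all the new bits to zero. Its likelihood is multiplied by at least
$$\Big(\frac{1-\delta}{1+\delta}\Big)^n\ge(1-2\delta)^n.$$
The sampler halts, so $\Pr(H_n)\uparrow1$. It follows that any strict lower bound on $\mathbb EW$ or on $\mathbb E[W;D]$ survives every extension with sufficiently small $\delta$, whatever the new points $a_j$ are.

*Step 3: a new atom increases the weight.* Suppose that a list of length $k$ has $\mathbb E[W;D]>c/2$. We show that, for every sufficiently small $\eta$, some extension by a pair $(\eta,a)$ has $Z_{k+1}>Z_k+c/2$.

Choose $n$ with
$$\mathbb E[W(\mathbf 1_S+\mathbf 1_D);H_n]>Z_ks_k+c/2.$$
Draw $a$ from $\kappa$. To an old run in $S\cap H_n$, associate the new run in which:

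- the new bit is $1$ on the selected cluster and $0$ on all other clusters;
- the selected call emits $a$;
- all other emissions are unchanged.

In this new run $a$ is emitted exactly once. After averaging over $a$, that observation has law $\kappa$, just like the plain observation it replaces. The sampler therefore sees the same data, and it returns the same weight and $Y=a$.

We bound the likelihood ratio of the new run to the old one. Let $N'$ be the new normalizer, so that $N/N'\ge1-\eta$.

- The selected cluster contributes $\eta$ if it begins with a refresh. If it begins with a call to $t_0$, it contributes $\eta\,\frac{2}{1+\mathbf 1_{\xi\ne0}}\,\frac N{N'}$, where $\xi$ is its old vector. In both cases the factor is at least $\eta(1+\mathbf 1_D)(1-\eta)$.
- Every other cluster contributes at least $(1-\eta)^2$.
- The selected emission contributes $\eta$, and every other emission contributes at least $1-\eta$.

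Write $\mathbb E_a$ for expectation under the extended list. For small $\eta$, we obtain
$$
\begin{aligned}
\int\mathbb E_a[W;Y=a]\,\kappa(da)&\ge\eta^2(1-\eta)^{3n}\,\mathbb E[W(\mathbf 1_S+\mathbf 1_D);H_n]\\
&>\eta^2(Z_ks_k+c/2).
\end{aligned}
$$
When $a$ differs from the earlier atoms, its stationary mass is $\eta^2s_k$, so the integrand equals $Z_{k+1}\eta^2s_k$. Hence some such $a$ has $Z_{k+1}>Z_k+c/2$.

*Step 4: iteration.* Start from the empty list and apply Step 3 repeatedly. By Step 2, we can take the successive $\eta_j$ so small that $\mathbb E[W;D]>c/2$ at every finite stage, and so that each bound $\mathbb EW>Z_k-1$ survives all later extensions together.

The infinite list is then a valid input, and it has $\mathbb EW>Z_k-1\ge kc/2-1$ for every $k$. This contradicts $\mathbb EW<\infty$. ∎

## 8 Summary and Discussion

Sharma and Roy showed how to turn a posterior into a stationary distribution. We have proved a converse. For computable programs, a convergent Markov chain and a single normalization define the same distributions. Under an integrability condition on the initial distribution, the translation does not even need to inspect the chain: one fixed algorithm turns its simulated trajectories into exactly weighted samples.

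These results concern expressiveness, and we make no claim of efficiency. The sampler enumerates tests, and by Remark 6.2 its weights must have infinite variance on some inputs. The translation is proved correct only under the stated hypotheses; in particular, it does not reproduce the error value that **stat** returns on a chain with no limit. We do not know whether one sampler can be correct on all admissible inputs while having finite variance on the geometrically ergodic ones.

## A Proof of Lemma 3.1

Let $\hat p_n$ be the vector of empirical means of $n$ flips of each coin. The Bernstein polynomials $B_ng(p)=\mathbb E\,g(\hat p_n)$ converge uniformly to $g$ for every continuous $g$.

Put $h_1=h$. Given a computable $h_j$ with values in $(0,1)$, search for $n_j$ such that
$$\|B_{n_j}h_j-h_j\|_\infty<\min_p\,\min\{h_j(p),1-h_j(p)\}.$$
The search is effective, because the extrema of computable functions on the cube are computable. The function $h_{j+1}=2h_j-B_{n_j}h_j$ is again computable, with values in $(0,1)$.

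Unfolding $h_j=\frac12B_{n_j}h_j+\frac12h_{j+1}$ gives $h=\sum_{j\ge1}2^{-j}B_{n_j}h_j$. So choose $j$ with probability $2^{-j}$, form $\hat p_{n_j}$, and use fair bits to return heads with probability $h_j(\hat p_{n_j})$. ∎

## B Proof of Corollary 5.3

Add to the state a fresh uniform variable $U_n\in[0,1]$ at each step. This preserves admissibility, since the product of an ergodic process with an independent i.i.d. process is ergodic.

The observation $\lfloor\varphi(X_n)+U_n\rfloor$ is discrete, after coding $\mathbb Z$ by $\mathbb N$. At stationarity it is integrable, with mean $\int\varphi\,d\pi$. Theorem 5.1 gives a halting sampler for which $WY$ is integrable and
$$\mathbb E[WY]=Z\int\varphi\,d\pi,\qquad Z=\sup_kc_kp_{\varnothing,k}\ge1.$$

It remains to estimate $1/Z$. Put $Z_0=1$, and for $t\ge1$ put
$$Z_t=\max\Big\{1,\ \max_{k\le t}c_kp_{\varnothing,k}\Big\},\qquad g_t=\frac12\Big(\frac1{Z_{t-1}}-\frac1{Z_t}+2^{-t}\Big).$$
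Each $g_t$ is a computable function of finitely many biases, with values in $(0,1)$. Also $\sum_t2g_t=2-1/Z$.

Independently of $(W,Y)$, draw $T$ with $\Pr(T=t)=2^{-t}$, and use Lemma 3.1 to flip a $g_T$-coin $I$. Then $V=2-2^{T+1}I$ is integrable, with mean $1/Z$. The product $VWY$ is the required estimator. ∎

## C Real-Valued Observations

The proof of 2 ⇒ 1 in Theorem 6.1 applies unchanged to $\mathbb R^d$. For 1 ⇒ 2 we need a binary coding that can be computed almost surely. We use the standard device of shifting the dyadic grid.

Let $\zeta$ be the mixture of the laws of all coordinates of all the $f(X_n)$, giving weight $2^{-n-1}/d$ to each coordinate at time $n$. The $\zeta$-measure of a closed rational interval can be computably approximated from above.

Enumerate the pairs $(a,j)$, with $a$ a dyadic rational and $j\ge1$. Starting from $[0,1]$, handle each pair by searching for a nondegenerate closed rational subinterval $I$ of the current interval, at most half as long, with $\zeta(I+a)<2^{-j}$. Such an interval exists because $\zeta$ has only countably many atoms. These intervals shrink to a computable real $s$, and $\zeta(\{s+a\})=0$ for every dyadic $a$.

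Code $x\in\mathbb R^d$ by the integer parts of the numbers $x_i-s$, written in a prefix code, followed by their interleaved binary digits. Almost surely no observed coordinate lies on the shifted grid, so the coded process is computable.

Now apply the compiler of Theorem 6.1. Almost surely on $\{W>0\}$, its output is a valid code, which can be decoded to any accuracy. The weight is an integer, so we can detect $W=0$ and return $0$ in that case. Every step is uniform in the source program. ∎
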